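\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\BQ}{\textup{\textsc{BQNarrow}}}
\newcommand{\LQ}{\textup{\textsc{LQNarrow}}}
\newcommand{\true}{\textup{\textsc{true}}}
\newcommand{\pto}{\rightrightarrows}
\newcommand{\bto}{\Rrightarrow}

\begin{document}
\title{Completeness of Graded Quantitative Narrowing for Tame Rules and Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The basic narrowing calculus \BQ\ of Ayala-Rinc\'on, de Lima, Ehling, and Kutsia
solves equations up to a degree taken from a Lawverean quantale. Its authors
proved it complete for linear problems, confluent right-ground systems, and
totally ordered quantales. We replace linearity and right-groundness by one
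inequality between grades, called tameness. Over a totally ordered quantale,
\BQ\ is complete for tame problems modulo confluent tame systems, provided that
the system terminates, or that it is right-linear and the given solution assigns
terminating terms to the repeated variables. Moreover, the given solution
rewrites to an instance of the computed one. This proves the conjectured
completeness for linear problems modulo confluent, balanced, right-linear
systems, and it also covers some non-linear problems and duplicating rules.
Tameness is necessary if completeness is to hold uniformly for a term equated
with a new constant, or for a member of a family of one-variable rules. Finally,
we give a lazy calculus, not terminating in general, that describes all unifiers
in every graded theory over every Lawverean quantale.

\keywords{Quantitative equational reasoning \and Quantales \and Graded systems
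\and Unification \and Basic narrowing}
\end{abstract}

\section{Introduction}

An equation without an exact solution may still have good approximate ones.
Quantitative equational logic makes this precise by attaching a degree to each
equality~\cite{MPP}. In the framework of Gavazzo and Di Florio~\cite{GD}, degrees
belong to a quantale, and each argument of a function symbol carries a grade that
says how it scales them. Ehling and Kutsia~\cite{EK} gave unification algorithms
for a class of shallow quantitative theories. More recently, Dundua et
al.~\cite{DEEFK} proposed a quantitative extension of rewriting logic.

For exact equations, a standard solving method is narrowing. Hullot~\cite{Hullot}
proved its basic variant complete for convergent, that is, confluent and
terminating, term rewriting systems (TRSs). Middeldorp and Hamoen~\cite{MH} showed
that confluence alone does not suffice, even for normalizable solutions. They
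recovered completeness for such solutions under syntactic restrictions, one of
which is right-linearity. Calculi that postpone unification with the left-hand
side of a rule were studied by Gallier and Snyder~\cite{GS} for arbitrary
theories, and by Middeldorp, Okui, and Ida~\cite{MOI} for confluent TRSs.

Ayala-Rinc\'on, de Lima, Ehling, and Kutsia~\cite{ALEK} carried narrowing over to
graded systems and defined the basic calculus \BQ. Their completeness result
\cite[Corollary~5]{ALEK} assumes a totally ordered quantale, a confluent
right-ground TRS, and a linear problem. It says that if some unifier has degree
$\varepsilon$, then \BQ\ computes a unifier of degree at least $\varepsilon$. It
does not relate the two unifiers. They proved an analogous result for ordinary
narrowing with right-linear rules, and conjectured that basic narrowing is also
complete for such rules if they are balanced. We know of no later completeness
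theorem for graded narrowing.

The classical proofs do not transfer directly, because normalizing a solution or
passing to an innermost derivation can worsen the degree
\cite[Examples~4 and~7]{ALEK}. Our starting point is the following observation.
Basic narrowing cannot rewrite inside the term bound to an occurrence of a
variable. Such a step can, however, be traded for the same step at all the
\emph{other} occurrences of that variable in the problem, or in the rule that
introduced it. We call a problem or rule \emph{tame} if its grades guarantee that
the trade does not worsen the degree.

\paragraph{Contributions.}
The main result, Theorem~\ref{thm:main}, concerns the unmodified calculus \BQ, a
confluent tame TRS, and a tame problem. It assumes that the TRS terminates, or that
it is right-linear and the given solution maps the repeated variables to
terminating terms. The calculus then attains at least the degree of every
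conversion that establishes this solution, and the solution rewrites to an
instance of the computed answer. Over a totally ordered quantale, provable
equalities can replace conversions. The theorem has the following special cases.
\begin{itemize}
\item Linear problems modulo confluent right-linear systems whose rules are
balanced or right-ground. This contains the result of~\cite{ALEK} and proves the
completeness conjectured there. The lifting statement proposed for this purpose,
\cite[Conjecture~1]{ALEK}, is false as written, and we prove a corrected version.
\item Problems in which each variable occurs once, or twice with the same grade,
modulo convergent tame systems.
\item All problems modulo all convergent systems, if the tensor is idempotent and
all symbols have identity grades. This includes Hullot's theorem.
\end{itemize}
Theorems~\ref{thm:necterm} and~\ref{thm:necrule} show that tameness is the exact
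condition in two settings: for a term equated with a new constant, and for a
family of one-variable rules. Theorem~\ref{thm:lazy} treats arbitrary theories,
problems, and Lawverean quantales by a different, lazy calculus.

\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:trs} fix the terminology for quantales and
graded rewriting. Section~\ref{sec:narrow} recalls \BQ\ and describes its
derivations by rewrite sequences. Section~\ref{sec:compl} proves the completeness
theorem and examines its hypotheses. Section~\ref{sec:lazy} presents the lazy
calculus, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{ALEK,GD}.

\begin{definition}[Lawverean quantale]
A \emph{quantale} $(\Omega,\precsim,\otimes,\kappa)$ is a complete lattice with a
monoid operation $\otimes$, with unit $\kappa$, that distributes over arbitrary
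joins. It is \emph{Lawverean} if $\otimes$ is commutative, $\kappa=\top\ne\bot$,
and $\alpha\otimes\beta=\bot$ holds only if $\alpha=\bot$ or $\beta=\bot$.
\end{definition}

We fix a Lawverean quantale. Its tensor is monotone and satisfies
$\alpha\otimes\beta\precsim\alpha$. Larger degrees are better. Examples are the
Boolean quantale $(\{0,1\},\le,\wedge,1)$, the Lawvere quantale
$\mathbb L=([0,\infty],\ge,+,0)$, and $\mathbb L^{\max}=([0,\infty],\ge,\max,0)$.

\begin{definition}[Grades]
A \emph{grade} is an element of a fixed set $\Phi$ of maps $\Omega\to\Omega$ that
preserve $\kappa$, $\otimes$, and non-empty joins. Grades are ordered and tensored
pointwise. The set $\Phi$ contains the identity $\one$ and the constant map
$\kappa^\star$ with value $\kappa$, and is closed under $\circ$ and $\otimes$.
\end{definition}

An empty tensor product of degrees is $\kappa$, and one of grades is
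$\kappa^\star$.

\section{Graded Equalities and Rewriting Rules}\label{sec:trs}

We use the usual notation for terms and positions~\cite{BN}. The variables of $u$
form the set $\cV(u)$, and its non-variable positions form the set $O_\cF(u)$. The
root position is $\lambda$, and $\sqsubseteq$ is the prefix order. Substitutions
are composed from left to right. The substitution $\tau[x\mapsto v]$ maps $x$ to
$v$ and agrees with $\tau$ elsewhere.

\begin{definition}[Grades of positions and variables]
In a \emph{graded signature} $\cF$, each $k$-ary symbol $f$ has grades
$f:(\phi_1,\dots,\phi_k)$. We put
\[
\partial_\lambda(u)=\one,\quad
\partial_{i.p}(f(u_1,\dots,u_k))=\phi_i\circ\partial_p(u_i),\quad
\partial_x(u)=\bigotimes_{p:\,u|_p=x}\partial_p(u).
\]
For a family $\gamma=(\gamma_x)$ of degrees, let
$\|\gamma\|_u=\bigotimes_{x\in\cV(u)}\partial_x(u)(\gamma_x)$.
\end{definition}

Thus $\partial_{p.q}(u)=\partial_p(u)\circ\partial_q(u|_p)$, and $\partial_p(u)$
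depends only on $p$ and the symbols strictly above it.

\begin{definition}[Graded equational theory]
A \emph{presentation} $E$ is a set of triples $\zeta\Vdash l\approx r$. The
judgments $\varepsilon\Vdash t=_Es$ form the least set that contains $E$ and all
$\kappa\Vdash t=_Et$, and is closed under symmetry, substitution, and these rules:
\begin{itemize}
\item $\alpha\Vdash t=_Eu$ and $\beta\Vdash u=_Es$ give
$\alpha\otimes\beta\Vdash t=_Es$;
\item $\alpha_i\Vdash t_i=_Es_i$ for $1\le i\le k$ give
$\bigotimes_i\phi_i(\alpha_i)\Vdash f(t_1,\dots,t_k)=_Ef(s_1,\dots,s_k)$, where
$f:(\phi_1,\dots,\phi_k)$;
\item $\alpha_i\Vdash t=_Es$ for $1\le i\le n$, with $n\ge1$, give
$\varepsilon\Vdash t=_Es$ for every $\varepsilon\precsim\bigvee_i\alpha_i$.
\end{itemize}
An \emph{$(E,\varepsilon)$-unifier} of $t$ and $s$ is a substitution $\tau$ with
$\varepsilon\Vdash t\tau=_Es\tau$.
\end{definition}

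A triple $\zeta\Vdash l\approx r$ of $E$ induces the steps
$u[l\rho]_p\to_{\partial_p(u)(\zeta)}u[r\rho]_p$. The degree of a rewrite sequence
$u\to^*_\delta v$ or a conversion $u\leftrightarrow^*_\delta v$ is the tensor
product of the degrees of its steps. A \emph{parallel step} $u\pto_\delta v$ is a
possibly empty rewrite sequence whose steps are at pairwise parallel positions.
Instantiating a conversion does not change its degree. Since grades preserve
tensors,
\begin{equation}\label{eq:subst}
x\rho\to^*_{\gamma_x}x\rho'\ \text{ for all }x\in\cV(u)
\quad\text{implies}\quad u\rho\to^*_{\|\gamma\|_u}u\rho',
\end{equation}
and the same holds with $\pto$ in place of $\to^*$.

\begin{definition}[Graded TRS]
A \emph{TRS} is a presentation $R$ whose triples, now called rules and written
$\zeta\Vdash l\mapsto r$, satisfy $l\notin\cV$ and $\cV(r)\subseteq\cV(l)$. A rule
is \emph{right-linear} or \emph{right-ground} if $r$ is linear or ground,
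respectively. It is \emph{balanced} if $\partial_x(l)=\partial_x(r)$ for all $x$.

We write $u\downarrow_\delta v$ if $u\to^*_\alpha w$ and $v\to^*_\beta w$ for some
$w$ with $\alpha\otimes\beta=\delta$. The TRS is \emph{confluent} if
$w\to^*_\alpha u$ and $w\to^*_\beta v$ imply $u\downarrow_\delta v$ for some
$\delta\succsim\alpha\otimes\beta$. A term is \emph{terminating} if no infinite
rewrite sequence starts from it, and $R$ is terminating if all terms are. A
confluent terminating TRS is \emph{convergent}.
\end{definition}

The next lemma is stated for TRSs in \cite[Lemmas~3 and~4]{ALEK}. We recall the
argument, as we need it for arbitrary presentations.

\begin{lemma}\label{lem:conv}
We have $\varepsilon\Vdash t=_Es$ if and only if there are $n\ge1$ conversions
$t\leftrightarrow^*_{\delta_i}s$ with $\bigvee_i\delta_i\succsim\varepsilon$. If
$\precsim$ is total, one conversion suffices.
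\end{lemma}
\begin{proof}
Every step is derivable from its triple by substitution, reflexivity, and the rule
for function symbols. Symmetry, transitivity, and the rule for joins give the
``if'' part. Conversely, the stated condition holds for the axioms and is preserved
by every rule. For symmetry and substitution, reverse or instantiate the
conversions. For joins, take the union of the given families. For transitivity and
function symbols, combine one conversion for each premise in all possible ways.
The join of the resulting degrees is large enough because $\otimes$ and the grades
preserve non-empty joins. \qed
\end{proof}

\begin{lemma}[Church--Rosser {\cite[Lemma~2]{ALEK}}]\label{lem:cr}
If $R$ is confluent and $t\leftrightarrow^*_\varepsilon s$, then
$t\downarrow_\delta s$ for some $\delta\succsim\varepsilon$.
\end{lemma}

To check confluence of examples, we use a quantitative form of Newman's lemma
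(cf.~\cite{GD}).

\begin{lemma}\label{lem:newman}
Let $R$ be terminating. Suppose that $w\to_\alpha u$ and $w\to_\beta v$ always
imply $u\downarrow_\delta v$ for some $\delta\succsim\alpha\otimes\beta$. Then $R$
is confluent.
\end{lemma}
\begin{proof}
In a conversion, replace a peak $u\leftarrow w\to v$ by such a join. The degree
does not get worse. The multiset of terms in the conversion decreases in the
multiset extension of $\to^+$. Hence after finitely many replacements no peak
remains. \qed
\end{proof}

\section{Graded Quantitative Narrowing}\label{sec:narrow}

Let $R$ be a TRS. A narrowing step is
$u\leadsto_{\mu,\partial_p(u)(\zeta)}u[r]_p\mu$, where $p\in O_\cF(u)$, the rule
$\zeta\Vdash l\mapsto r$ is a fresh variant, and $\mu$ is a most general unifier
(mgu) of $u|_p$ and $l$. In a derivation $u\leadsto^*_{\sigma,\delta}v$, the mgus
are composed and the degrees are tensored. The derivation is \emph{basic} if every
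step is at a basic position. Initially these are the positions in $O_\cF(u)$. A
step at $p$ replaces the basic positions at or below $p$ by the positions $p.q$
with $q\in O_\cF(r)$. We choose mgus that are idempotent and introduce no new
variables. Other choices only rename the answers.

\subsection{The \BQ\ Calculus}

An \emph{equation}, or \emph{problem}, is a term $t=^?s$, where $t,s$ are terms
over $\cF$ and ${=^?}:(\one,\one)$ is a new symbol. In particular, it is linear if
no variable occurs twice in $t$ and $s$ together. It is \emph{trivial} if $t=s$.
Steps on an equation always take place within one of its sides.

The calculus \BQ~\cite{ALEK} acts on configurations $e;C;\sigma;\delta$, where $C$
is a set of syntactic constraints. Apart from failure when $C$ is not unifiable,
its rules are
\begin{align*}
\textsf{LP:}\quad& e;C;\sigma;\delta\Longrightarrow
 e[r]_p;\ C\cup\{l\sigma=(e|_p)\sigma\};\ \sigma;\ \delta\otimes\partial_p(e)(\zeta),\\
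\textsf{SU:}\quad& e;C;\sigma;\delta\Longrightarrow e;\ \emptyset;\ \sigma\mu;\ \delta,\\
\textsf{Con:}\quad& t=^?s;C;\sigma;\delta\Longrightarrow
 \true;\ C\cup\{t\sigma=s\sigma\};\ \sigma;\ \delta.
\end{align*}
In \textsf{LP}, we require that $e\ne\true$, that $p\in O_\cF(e)$, and that
$\zeta\Vdash l\mapsto r$ is a fresh variant of a rule. In \textsf{SU}, $\mu$ is an
mgu of $C\ne\emptyset$. We call $(\sigma,\delta)$ a \emph{computed answer} for $e$
if $e;\emptyset;\Id;\kappa\Longrightarrow^*\true;\emptyset;\sigma;\delta$.

\subsection{Basic Sequences}

It is convenient to describe derivations without unification.

\begin{definition}[Basic sequence]
A \emph{basic sequence} from a term $e$ under a substitution $\theta$ is a sequence
$e=e_0,\dots,e_m$, with $m\ge0$, such that for $i<m$
\[
p_i\in O_\cF(e_i),\qquad (e_i|_{p_i})\theta=l_i\theta,\qquad e_{i+1}=e_i[r_i]_{p_i}.
\]
Here the $\zeta_i\Vdash l_i\mapsto r_i$ are variants of rules that share no
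variables with each other or with $e$. The \emph{degree} of the sequence is
$\bigotimes_i\partial_{p_i}(e_i)(\zeta_i)$, and its \emph{result} is $e_m\theta$.
We write $\langle e,\tau\rangle\bto_\delta w$ if there is such a sequence, of degree
$\delta$ and with result $w$, for some $\theta$ that agrees with $\tau$ on $\cV(e)$.
\end{definition}

Clearly $\langle e,\tau\rangle\bto_\delta w$ implies $e\tau\to^*_\delta w$. By
adjusting $\theta$, the variants can be renamed away from any finite set of
variables. The following is the usual lifting argument~\cite{Hullot,MH}.

\begin{lemma}[Lifting]\label{lem:lift}
\begin{enumerate}
\item[(i)] If $\langle e,\tau\rangle\bto_\delta w$, there are a basic derivation
$e\leadsto^*_{\sigma,\delta}w'$ and a substitution $\theta$ with $w'\theta=w$ and
$x\sigma\theta=x\tau$ for all $x\in\cV(e)$.
\item[(ii)] If, in addition, $e$ is a problem and $w$ is trivial, there is a
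computed answer $(\sigma',\delta)$ with $x\sigma'\theta=x\tau$ for all
$x\in\cV(e)$.
\item[(iii)] If $(\sigma,\delta)$ is a computed answer for $e$, then
$\langle e,\sigma\rangle\bto_\delta w$ for some trivial $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a basic sequence under $\theta$. Starting with $\sigma_0=\Id$, we construct
$\sigma_i$ with $\sigma_i\theta=\theta$. This equality shows that $\theta$ unifies
$(e_i|_{p_i})\sigma_i$ and $l_i=l_i\sigma_i$. Their idempotent mgu $\mu_i$ satisfies
$\mu_i\theta=\theta$, so we can take $\sigma_{i+1}=\sigma_i\mu_i$. The terms
$e_i\sigma_i$ form a narrowing derivation of degree $\delta$ with basic positions
$O_\cF(e_i)$. This proves (i).

Each of these steps is an application of \textsf{LP} followed by \textsf{SU}. If $w$
is trivial, then $\theta$ unifies the sides of $e_m\sigma_m$, and \textsf{Con}
followed by \textsf{SU} gives (ii). For (iii), note that \textsf{SU} solves all
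pending constraints. Hence the \textsf{LP} steps form a basic sequence under the
final substitution. Its result is trivial by the constraint added by \textsf{Con}.
\qed
\end{proof}

Part (iii) and Lemma~\ref{lem:conv} recover the soundness of \BQ\ proved
in~\cite{ALEK}.

\section{Completeness of \BQ}\label{sec:compl}

We say that \BQ\ is \emph{complete for $t=^?s$ modulo $R$} if, whenever
$t\tau\leftrightarrow^*_\varepsilon s\tau$, there is a computed answer of degree
$\delta\succsim\varepsilon$. For total $\precsim$ this is the weak completeness
of~\cite{ALEK}, by Lemma~\ref{lem:conv}. Our positive results also relate the answer
to $\tau$, whereas the negative results refute even the weak form.

\subsection{Tame Terms and Rules}

\begin{definition}[Tameness]
If $u|_p$ is a variable $x$, the \emph{cograde} of $p$ in $u$ is
\[
\bar\partial_p(u)=\bigotimes_{q\ne p,\ u|_q=x}\partial_q(u).
\]
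A term or problem $u$ is \emph{tame} if $\partial_p(u)\precsim\bar\partial_p(u)$ for
all its variable positions $p$. A rule $\zeta\Vdash l\mapsto r$ is \emph{tame} if
\[
\partial_p(r)\precsim\partial_x(l)\otimes\bar\partial_p(r)
\qquad\text{whenever } r|_p=x\in\cV.
\]
A TRS is tame if all its rules are.
\end{definition}

Over $\mathbb L$, tameness says that a change at one occurrence of a variable costs
at least as much as the same change at all other occurrences together.

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item[(i)] A term is tame if and only if each of its variables occurs once, or twice
with the same grade, or more often with a common grade $\phi=\phi\otimes\phi$.
\item[(ii)] A right-linear rule is tame if and only if
$\partial_x(r)\precsim\partial_x(l)$ for all $x\in\cV(r)$. In particular,
right-ground rules and balanced right-linear rules are tame.
\item[(iii)] If $\otimes$ is idempotent and all grades in $\cF$ are $\one$, then all
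terms and rules are tame.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the occurrences of a variable have grades $\phi_1,\dots,\phi_k$. For $k=1$ the
condition is $\phi_1\precsim\kappa^\star$, which always holds. For $k\ge2$ it gives
$\phi_i\precsim\bigotimes_{h\ne i}\phi_h\precsim\phi_j$ whenever $i\ne j$, so all
the grades equal some $\phi$. It then says that $\phi$ lies below its $(k-1)$-fold
tensor power. This is automatic for $k=2$, and equivalent to $\phi=\phi\otimes\phi$
for $k\ge3$. In (ii), all cogrades in $r$ are $\kappa^\star$. In (iii), every
non-empty product of grades of positions is $\one$. \qed
\end{proof}

\subsection{Right-Linear Systems}

We first turn rewrite sequences into basic ones, without using confluence or
termination. As in the non-quantitative right-linear case~\cite{MH}, a step inside
the instance of a rule variable is moved in front of the rule application. Since
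left-hand sides may be non-linear, one step can become several. We therefore work
with parallel steps.

\begin{lemma}[Splitting]\label{lem:split}
Let $e$ be linear and $e\tau\pto_\alpha w$. Then there are $\tau'$, $\gamma$, and
$\eta$ with
\[
x\tau\pto_{\gamma_x}x\tau'\ \ (x\in\cV(e)),\qquad
\langle e,\tau'\rangle\bto_\eta w,\qquad \|\gamma\|_e\otimes\eta=\alpha.
\]
If the parallel step does not rewrite at the root, neither does the basic sequence.
\end{lemma}
\begin{proof}
The steps at or below the unique position of $x$ in $e$ define a parallel step
$x\tau\pto_{\gamma_x}x\tau'$. They contribute $\partial_x(e)(\gamma_x)$ to $\alpha$.
The remaining steps are at pairwise parallel positions in $O_\cF(e)$, and their
redexes are unchanged in $e\tau'$. Performed with fresh variants, they form a basic
sequence from $e$ with result $w$. \qed
\end{proof}

\begin{lemma}[Absorbing a parallel step]\label{lem:absorb}
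Let $R$ be right-linear and tame, and let $e$ be linear. If
$\langle e,\tau\rangle\bto_\delta w$ and $w\pto_\alpha w'$, then there are $\tau'$,
$\gamma$, and $\delta'$ with
\[
x\tau\pto_{\gamma_x}x\tau'\ \ (x\in\cV(e)),\qquad
\langle e,\tau'\rangle\bto_{\delta'}w',\qquad
\|\gamma\|_e\otimes\delta'\succsim\delta\otimes\alpha.
\]
\end{lemma}
\begin{proof}
We use induction on the length of the basic sequence, for all linear $e$ at once.
Length zero is Lemma~\ref{lem:split}.

Otherwise, let the sequence be under $\theta$, and let its first step use
$\zeta\Vdash l\mapsto r$ at $p$. Put $u=e|_p$, $\psi=\partial_p(e)$, and
$X=\cV(e)\setminus\cV(u)$. The term $e_1=e[r]_p$ is linear, and its variables are
$X\cup\cV(r)$. The rest of the sequence gives
$\langle e_1,\theta\rangle\bto_{\delta_1}w$, where
$\delta=\psi(\zeta)\otimes\delta_1$. By induction, there are $\theta_1$, $\beta$,
and $\delta_1'$ with $y\theta\pto_{\beta_y}y\theta_1$ for $y\in\cV(e_1)$ and
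\begin{equation}\label{eq:ih}
\langle e_1,\theta_1\rangle\bto_{\delta_1'}w',\qquad
\|\beta\|_{e_1}\otimes\delta_1'\succsim\delta_1\otimes\alpha.
\end{equation}
For $y\in\cV(l)\setminus\cV(r)$, set $y\theta_1=y\theta$ and $\beta_y=\kappa$. Then
Lemma~\ref{lem:tame}(ii) gives $\|\beta\|_l\succsim\|\beta\|_r$.

By \eqref{eq:subst}, we have $u\tau=l\theta\pto_{\|\beta\|_l}l\theta_1$. This step
does not rewrite at the root, because $l\notin\cV$. Applying Lemma~\ref{lem:split}
to $u$ defines $x\tau'$ and $\gamma_x$ for $x\in\cV(u)$. It also gives a basic
sequence without root steps such that
\begin{equation}\label{eq:inner}
\langle u,\tau'\rangle\bto_\eta l\theta_1,\qquad
\|\gamma\|_u\otimes\eta=\|\beta\|_l.
\end{equation}
For $x\in X$, set $x\tau'=x\theta_1$ and $\gamma_x=\beta_x$.

Rename the variants used in \eqref{eq:ih} and \eqref{eq:inner} apart from each other
and from $e$ and $l$. Starting from $e$, perform the sequence \eqref{eq:inner} below
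$p$. It ends in a term $e[u']_p$, where $u'$ is not a variable and has the instance
$l\theta_1$. Next apply $l\mapsto r$ at $p$, which gives $e_1$. Finally perform the
sequence \eqref{eq:ih}. One substitution serves for all three parts: it is $\tau'$
on $\cV(u)$, it is $\theta_1$ on $X\cup\cV(l)$, and it has the prescribed values on
the other variants. Thus $\langle e,\tau'\rangle\bto_{\delta'}w'$ for
$\delta'=\psi(\eta)\otimes\psi(\zeta)\otimes\delta_1'$.

Let $\chi=\bigotimes_{x\in X}\partial_x(e)(\beta_x)$. Then
$\|\gamma\|_e=\chi\otimes\psi(\|\gamma\|_u)$ and
$\|\beta\|_{e_1}=\chi\otimes\psi(\|\beta\|_r)$. Therefore
\begin{align*}
\|\gamma\|_e\otimes\delta'
&=\chi\otimes\psi(\|\beta\|_l)\otimes\psi(\zeta)\otimes\delta_1'\\
&\succsim\psi(\zeta)\otimes\|\beta\|_{e_1}\otimes\delta_1'
\ \succsim\ \psi(\zeta)\otimes\delta_1\otimes\alpha=\delta\otimes\alpha,
\end{align*}
as required. \qed
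\end{proof}

\begin{theorem}\label{thm:linear}
Let $R$ be right-linear and tame, let $e$ be linear, and let
$e\tau\to^*_\varepsilon w$. Then there are $\tau'$, $\gamma$, and $\delta$ with
\[
x\tau\to^*_{\gamma_x}x\tau'\ \ (x\in\cV(e)),\qquad
\langle e,\tau'\rangle\bto_\delta w,\qquad
\|\gamma\|_e\otimes\delta\succsim\varepsilon.
\]
\end{theorem}
\begin{proof}
Start with $\langle e,\tau\rangle\bto_\kappa e\tau$ and apply Lemma~\ref{lem:absorb}
to each rewrite step in turn. Concatenate the parallel steps obtained for each
variable. The inequality follows because $\|\cdot\|_e$ preserves componentwise
tensor products. \qed
\end{proof}

\begin{corollary}\label{cor:basic}
Let $R$ be right-linear and tame, let $t$ be linear, and let
$t\leadsto^*_{\sigma,\varepsilon}s$. Then there are a basic derivation
$t\leadsto^*_{\sigma',\delta}s'$ and a substitution $\theta$ such that
$\delta\succsim\varepsilon$, $s'\theta=s$, and $x\sigma\to^*x\sigma'\theta$ for all
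$x\in\cV(t)$.
\end{corollary}
\begin{proof}
Instantiating the derivation gives $t\sigma\to^*_\varepsilon s$. Apply
Theorem~\ref{thm:linear} and Lemma~\ref{lem:lift}(i). \qed
\end{proof}

For confluent, balanced, right-linear systems, \cite[Conjecture~1]{ALEK} asks for a
basic derivation with the same $\sigma$, $\varepsilon$, and $s$. This cannot always
be achieved.

\begin{example}
Let $f:(\one,\one)$, $g:(\one\otimes\one)$, and
$R=\{\kappa\Vdash f(y,y)\mapsto g(y),\ \kappa\Vdash a\mapsto b\}$. This TRS is
balanced and right-linear. It is confluent, since it terminates, has no critical
pairs, and all its steps have degree $\kappa$. The derivation
$f(x,a)\leadsto g(a)\leadsto g(b)$ binds $x$ to $a$ and is not basic. The only basic
derivation from $f(x,a)$ to $g(b)$ passes through $f(x,b)$ and binds $x$ to $b$.
\end{example}

\subsection{The Completeness Theorem}

\begin{theorem}[Completeness of \BQ]\label{thm:main}
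Let $R$ be a confluent tame TRS, let $e=(t=^?s)$ be a tame problem, and let $L$ be
the set of variables that occur exactly once in $e$. Suppose that
$t\tau\leftrightarrow^*_\varepsilon s\tau$ and that
\begin{enumerate}
\item[(a)] $R$ is terminating, or
\item[(b)] $R$ is right-linear and $x\tau$ is terminating for all
$x\in\cV(e)\setminus L$.
\end{enumerate}
Then there are a computed answer $(\sigma,\delta)$ for $e$, a substitution $\theta$,
and degrees $\gamma_x$ such that
\[
x\tau\to^*_{\gamma_x}x\sigma\theta\ \ (x\in\cV(e))
\qquad\text{and}\qquad
\delta\otimes\bigotimes_{x\in L}\partial_x(e)(\gamma_x)\succsim\varepsilon.
\]
In particular, $\delta\succsim\varepsilon$. If $\precsim$ is total, the hypothesis
$t\tau\leftrightarrow^*_\varepsilon s\tau$ can be replaced by
$\varepsilon\Vdash t\tau=_Rs\tau$.
\end{theorem}

Hullot's proof uses a normalized solution and an innermost rewrite sequence. In
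case (a), we make the corresponding choices only among those solutions and steps
that keep the degree $\varepsilon$ attainable.

\begin{proof}
The last sentence follows from the rest by Lemma~\ref{lem:conv}. Write
$[\gamma]=\bigotimes_{x\in L}\partial_x(e)(\gamma_x)$. For $\pi\in\Omega$, call an
equation \emph{$\pi$-good} if its sides are connected by a conversion of some degree
$\eta$ with $\pi\otimes\eta\succsim\varepsilon$. We use two properties of this
notion.
\begin{enumerate}
\item[(G1)] If $w\leftrightarrow^*_\alpha w'$, the equation $w'$ is $\pi'$-good, and
$\pi\otimes\alpha\succsim\pi'$, then $w$ is $\pi$-good.
\item[(G2)] If $w$ is $\pi$-good, then $w\to^*_\eta w'$ for some trivial $w'$ and
some $\eta$ with $\pi\otimes\eta\succsim\varepsilon$.
\end{enumerate}
The first follows by composing conversions, since $=^?$ has grades $(\one,\one)$.
The second follows from Lemma~\ref{lem:cr}.

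A \emph{candidate} is a pair $(\tau',\gamma)$ such that
$x\tau\to^*_{\gamma_x}x\tau'$ for all $x\in\cV(e)$ and $e\tau'$ is $[\gamma]$-good.
The substitution $\tau$, with all $\gamma_x=\kappa$, is a candidate.

\medskip\noindent\emph{Claim.}
Let $(\tau',\gamma)$ be a candidate, $e|_q=x\in\cV$, and $x\tau'\to_\alpha v$. If
$(e\tau')[v]_q$ is $([\gamma]\otimes\partial_q(e)(\alpha))$-good, then
$\tau''=\tau'[x\mapsto v]$, with $\gamma_x$ replaced by $\gamma_x\otimes\alpha$, is
a candidate.

Indeed, if $x\in L$, then $(e\tau')[v]_q=e\tau''$, and $[\gamma]$ changes exactly by
the factor $\partial_q(e)(\alpha)$. If $x\notin L$, then $[\gamma]$ does not change.
Rewriting at the other occurrences of $x$ leads from $(e\tau')[v]_q$ to $e\tau''$
with degree $\bar\partial_q(e)(\alpha)$. By tameness of $e$, this degree is
$\succsim\partial_q(e)(\alpha)$. So $e\tau''$ is $[\gamma]$-good by (G1), and the
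claim holds.

\medskip\noindent\emph{Case (a).}
Choose a candidate $(\tau',\gamma)$ such that no candidate $(\tau'',\gamma')$
satisfies $e\tau'\to^+e\tau''$. We construct a rewrite sequence
$e\tau'=w_0\to w_1\to\cdots$, and write $\delta_i$ for the degree of its first $i$
steps. Call a step $w_i\to_\beta w'$ \emph{safe} if $w'$ is
$([\gamma]\otimes\delta_i\otimes\beta)$-good. As long as a safe step exists, take
one whose position has maximal length. Let this step $w_i\to w_{i+1}$ be at $p_i$
and use $\zeta_i\Vdash l_i\mapsto r_i$.

Every $w_i$ is $([\gamma]\otimes\delta_i)$-good, and by termination the construction
stops at some $w_m$. Apply (G2) to $w_m$. The resulting sequence is empty, since its
first step would be safe. Hence $w_m$ is trivial and
$[\gamma]\otimes\delta_m\succsim\varepsilon$. By Lemma~\ref{lem:lift}(ii), it
remains to show that $\langle e,\tau'\rangle\bto_{\delta_m}w_m$.

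Rename the rules apart from each other and from $e$, and let $\theta$ combine
$\tau'|_{\cV(e)}$ with their matching substitutions. Put $e_0=e$, and put
$e_{i+1}=e_i[r_i]_{p_i}$ as long as $p_i\in O_\cF(e_i)$. Then $e_i\theta=w_i$.
Suppose, for a contradiction, that $j<m$ is the first index with
$p_j\notin O_\cF(e_j)$. Then $e_j|_q$ is a variable $x$ for some $q\sqsubseteq p_j$.
There is a step $x\theta\to_\alpha v$ such that $w_{j+1}=w_j[v]_q$ and
$\delta_{j+1}=\delta_j\otimes\partial_q(e_j)(\alpha)$.

Let $k<j$ be the last index with $p_k\sqsubseteq q$, and let $k=-1$ if there is
none. For $k<i<j$, the position $p_i$ is parallel to $q$, and $e_i|_q=x$. This
follows by downward induction on $i$: both $p_i$ and $q$ are positions of $e_{i+1}$,
the latter is a leaf, and $p_i\not\sqsubseteq q$. Consequently $e_{k+1}|_q=x$ and
$\partial_q(e_{k+1})=\partial_q(e_j)$.

Put $w^*=w_{k+1}[v]_q$. The steps at $p_{k+1},\dots,p_{j-1}$ lead from $w^*$ to
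$w_{j+1}$ with unchanged degrees. By (G1),
\begin{equation}\label{eq:good}
w^*\ \text{ is }\
\bigl([\gamma]\otimes\delta_{k+1}\otimes\partial_q(e_{k+1})(\alpha)\bigr)\text{-good}.
\end{equation}
If $k=-1$, the claim now gives a candidate $\tau''$ with $e\tau'\to^+e\tau''$. This
contradicts the choice of $\tau'$.

Let $k\ge0$, and abbreviate $p_k,l_k,r_k,\zeta_k$ to $p,l,r,\zeta$. Then $q=p.o$
with $r|_o=x$. Put $\psi=\partial_p(w_k)$ and $\theta'=\theta[x\mapsto v]$. Consider
the conversion
\[
w_k=w_k[l\theta]_p\ \to^+\ w_k[l\theta']_p\ \to\ w_k[r\theta']_p\
\mathrel{{}^*\!\!\leftarrow}\ w^*.
\]
Its first part rewrites at all occurrences of $x$ in $l$. There is at least one, and
all lie strictly below $p$, because $x\in\cV(r)\subseteq\cV(l)$ and $l\notin\cV$.
Its last part rewrites at the occurrences of $x$ in $r$ other than $o$. By tameness
of the rule, the degree of the conversion satisfies
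\begin{align*}
\psi\bigl(\partial_x(l)(\alpha)\otimes\zeta\otimes\bar\partial_o(r)(\alpha)\bigr)
&\succsim\psi(\zeta)\otimes\psi(\partial_o(r)(\alpha))\\
&=\psi(\zeta)\otimes\partial_q(e_{k+1})(\alpha).
\end{align*}
Since $\delta_{k+1}=\delta_k\otimes\psi(\zeta)$, property (G1) and \eqref{eq:good}
show that the first step of this conversion is a safe step from $w_k$. Its position
is longer than $p_k$, a contradiction.

\medskip\noindent\emph{Case (b).}
Order the tuples $(x\tau')_{x\in\cV(e)\setminus L}$ of candidates by componentwise
rewriting. Their entries are reducts of terminating terms, so we can choose a
candidate $(\tau',\gamma)$ with a minimal tuple.

Obtain a linear equation $\hat e$ from $e$ by putting a new variable $z_q$ at each
variable position $q$. Define $z_q\rho=(e|_q)\tau'$, so that $\hat e\rho=e\tau'$. By
(G2) and Theorem~\ref{thm:linear}, there are $\rho'$, $\beta$, $\delta$, and a
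trivial equation $w$ with
\[
z_q\rho\to^*_{\beta_{z_q}}z_q\rho',\qquad
\langle\hat e,\rho'\rangle\bto_\delta w,\qquad
[\gamma]\otimes\|\beta\|_{\hat e}\otimes\delta\succsim\varepsilon.
\]
Suppose that $e|_q=x\notin L$ and that the sequence for $z_q$ is not empty. Let
$x\tau'\to_\alpha v$ be its first step. The sequence $e\tau'\to^*\hat e\rho'\to^*w$
has degree $\|\beta\|_{\hat e}\otimes\delta$ and can be arranged to begin with this
step. Hence $(e\tau')[v]_q$ is $([\gamma]\otimes\partial_q(e)(\alpha))$-good. The
claim gives a candidate with a smaller tuple, which is impossible.

Thus $z_q\rho'=x\tau'$ and $\beta_{z_q}=\kappa$ whenever $e|_q=x\notin L$. We may
therefore define $x\tau''=z_q\rho'$ and $\gamma'_x=\gamma_x\otimes\beta_{z_q}$ for
every $x\in\cV(e)$, independently of the choice of $q$ with $e|_q=x$. Take the
variants in the basic sequence to be disjoint from $e$. Replacing each $z_q$ by
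$e|_q$ in this sequence gives $\langle e,\tau''\rangle\bto_\delta w$. Moreover,
$x\tau\to^*_{\gamma'_x}x\tau''$ and $[\gamma']=[\gamma]\otimes\|\beta\|_{\hat e}$.
Lemma~\ref{lem:lift}(ii) completes the proof. \qed
\end{proof}

For linear problems, the computed answers determine all unifiers together with their
degrees.

\begin{corollary}\label{cor:linear}
Let $\precsim$ be total and let $e=(t=^?s)$ be linear. Let $R$ be confluent and
tame, and either terminating or right-linear. Then
$\varepsilon\Vdash t\tau=_Rs\tau$ if and only if there are a computed answer
$(\sigma,\delta)$, a substitution $\theta$, and degrees $\gamma_x$ with
\[
x\tau\to^*_{\gamma_x}x\sigma\theta\ \ (x\in\cV(e))
\qquad\text{and}\qquad\delta\otimes\|\gamma\|_e\succsim\varepsilon.
\]
In particular, this holds if $R$ is confluent, balanced, and right-linear.
\end{corollary}
\begin{proof}
The ``only if'' part is Theorem~\ref{thm:main} with $L=\cV(e)$. Conversely,
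\eqref{eq:subst} and Lemma~\ref{lem:lift}(iii) give
$e\tau\to^*_{\|\gamma\|_e}e\sigma\theta\to^*_\delta w$ with $w$ trivial, and
Lemma~\ref{lem:conv} applies. The last sentence uses Lemma~\ref{lem:tame}(ii). \qed
\end{proof}

\begin{remark}
Let $E$ consist of balanced equations whose two sides are linear non-variable terms
with the same variables. Orient each equation in both directions. The resulting TRS
is confluent, because every step can be undone with the same degree. Hence, for total
$\precsim$, Corollary~\ref{cor:linear} solves linear problems modulo $E$ without any
confluence assumption on $E$.
\end{remark}

\begin{example}
Over $\mathbb L$, with all grades $\one$, consider the system
\[
0\Vdash x+Z\mapsto x,\qquad 0\Vdash x+S(y)\mapsto S(x+y),\qquad 1\Vdash S(x)\mapsto x
\]
of~\cite{GD} and \cite[Example~3]{ALEK}. It is not right-ground, but it is linear,
balanced, and terminating. Parallel peaks and variable overlaps can therefore be
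joined with unchanged degree. The only critical peak leads from $x+S(y)$ to $x+y$ and
$S(x+y)$ with total degree $1$, and $S(x+y)\to_1x+y$ joins it. By
Lemma~\ref{lem:newman}, the system is convergent. So \BQ\ is complete for every
problem with at most two occurrences of each variable, such as $x+x=^?S(S(S(Z)))$.
\end{example}

\subsection{Necessity of the Hypotheses}

Examples~4 and~6 of~\cite{ALEK} show failures of completeness for a problem with
three occurrences of a variable and for an unbalanced rule. The next construction
produces such failures from violations of the tameness inequality.

Let $u$ be a non-variable term in which $x$ occurs exactly at $q_1,\dots,q_k$, where
$k\ge1$, and put $\phi_j=\partial_{q_j}(u)$. Let $\alpha\in\Omega$, and let $a,b,c,d$
be new constants. For $S\subseteq\{1,\dots,k\}$, obtain the ground term $u_S$ from
$u$ by putting $b$ at $q_j$ for $j\in S$, putting $a$ at $q_j$ for $j\notin S$, and
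replacing all other variables by $d$. Let $G(u,\alpha)$ consist of the rules
\[
\alpha\Vdash a\mapsto b,\qquad\qquad
\bigotimes_{j\in S\setminus\{1\}}\phi_j(\alpha)\Vdash u_S\mapsto c
\quad\text{for all } S\ni1.
\]

\begin{lemma}\label{lem:G}
The ground TRS $G(u,\alpha)$ is convergent, and
$u_\emptyset\to^*_{\phi_1(\alpha)}c$.
\end{lemma}
\begin{proof}
Each step decreases the size of a term, or preserves its size and removes an $a$. So
the system terminates. Steps at parallel positions commute with unchanged degrees.
The terms $u_S$ are distinct and of equal size. Hence the only other non-trivial
peaks are, up to context,
\[
u_{S\cup\{j\}}\leftarrow u_S\to c\qquad(1\in S,\ j\notin S).
\]
The rule for $S\cup\{j\}$ joins this peak with exactly its degree, so
Lemma~\ref{lem:newman} applies. Finally,
$u_\emptyset\to_{\phi_1(\alpha)}u_{\{1\}}\to_\kappa c$. \qed
\end{proof}

\begin{theorem}[Tame terms]\label{thm:necterm}
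Let $u$ be a term over $\cF$, and let $a,b,c,d$ be new constants. Then $u$ is tame if
and only if \BQ\ is complete for $u=^?c$ modulo every finite convergent ground TRS
over $\cF\cup\{a,b,c,d\}$.
\end{theorem}
\begin{proof}
The ``only if'' part follows from Theorem~\ref{thm:main}(a). If $u$ is not tame, we
can choose $x$, the numbering of its occurrences, and $\alpha$ such that
\[
\phi_1(\alpha)\not\precsim\eta,\qquad\text{where }\
\eta=\bigotimes_{j\ge2}\phi_j(\alpha).
\]
Then $k\ge2$, so $u$ is not a variable. Take $R=G(u,\alpha)$. By Lemma~\ref{lem:G},
the problem has a solution of degree $\phi_1(\alpha)$.

By Lemma~\ref{lem:lift}(iii), a computed answer yields a basic sequence from $u=^?c$
with trivial result. The rule $a\mapsto b$ is never used, since $a$ occurs neither in
the problem nor in a right-hand side. A step strictly below the root of the left side
would put $c$ there. No left-hand side contains $c$, so this occurrence could never
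be removed, and the result would not be trivial. The sequence thus consists of one
step, at the root of $u$, and some $u_S$ with $1\in S$ is an instance of $u$. This
forces $S=\{1,\dots,k\}$. Every computed answer therefore has degree $\eta$, and
completeness fails. \qed
\end{proof}

\begin{theorem}[Tame rules]\label{thm:necrule}
Consider the signature with constants $a,b,c$ and symbols $g:(\psi)$ and
$f:(\phi_1,\dots,\phi_k)$, where $k\ge1$ and $\psi\precsim\bigotimes_j\phi_j$. The
rule
\[
\kappa\Vdash g(x)\mapsto f(x,\dots,x)
\]
is tame if and only if \BQ\ is complete for all ground problems modulo every
convergent TRS that consists of this rule and finitely many ground rules.
\end{theorem}

The assumption on $\psi$ holds if the rule is balanced. It is used to join variable
overlaps.

\begin{proof}
Again the ``only if'' part follows from Theorem~\ref{thm:main}(a). If the rule is not
tame, number the occurrences of $x$ and choose $\alpha$ such that
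\[
\phi_1(\alpha)\not\precsim\eta,\qquad\text{where }\
\eta=\psi(\alpha)\otimes\bigotimes_{j\ge2}\phi_j(\alpha).
\]
Add the rules $G(f(x,\dots,x),\alpha)$. The system terminates by the lexicographic
path order with $g>f>c$ and $a>b$. Beyond those in Lemma~\ref{lem:G}, its only
non-trivial, non-parallel peaks are, up to context,
\[
g(v')\leftarrow g(v)\to f(v,\dots,v),\qquad\text{where } v\to_\beta v'.
\]
Such a peak has degree $\psi(\beta)$. It is joined at $f(v',\dots,v')$ with degree
$\bigotimes_j\phi_j(\beta)\succsim\psi(\beta)$. So the system is convergent.

We have $g(a)\to^*_{\phi_1(\alpha)}c$. A basic sequence from $g(a)=^?c$ with trivial
result must apply the rule for $g$, possibly after $a\mapsto b$. This gives
$f(y,\dots,y)=^?c$ with $y$ bound to $a$ or $b$. Only the root of $f(y,\dots,y)$ can
be rewritten next. That requires $y$ to be bound to $b$, and uses the rule for
$S=\{1,\dots,k\}$. Hence every computed answer has degree $\eta$. \qed
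\end{proof}

We can now identify the quantales over which the classical completeness theorem holds
with no restriction on rules or problems.

\begin{corollary}\label{cor:quantale}
The following are equivalent.
\begin{enumerate}
\item[(i)] For every signature whose grades are all $\one$, every convergent TRS $R$,
and every $(R,\varepsilon)$-unifiable problem, \BQ\ computes an answer of degree
$\succsim\varepsilon$.
\item[(ii)] The order $\precsim$ is total and $\otimes$ is idempotent.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:tame}(iii) and Theorem~\ref{thm:main} show that (ii) implies (i). If
$\otimes$ is not idempotent, then $f(x,x,x)$ is not tame, and
Theorem~\ref{thm:necterm} refutes (i). If $\alpha$ and $\beta$ are incomparable, take
the convergent TRS $R=\{\alpha\Vdash a\mapsto b,\ \beta\Vdash a\mapsto b\}$. Then
$\alpha\vee\beta\Vdash a=_Rb$, but the computed degrees are $\alpha$ and $\beta$. \qed
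\end{proof}

\begin{remark}
The alternatives (a) and (b) cannot be omitted from Theorem~\ref{thm:main}. Take the
Boolean quantale with grades $\one$, where everything is tame. Modulo the
right-linear rule $1\Vdash a\mapsto f(a)$, the problem $x=^?f(x)$ has the solution
$\{x\mapsto a\}$ but no computed answer. For confluent systems that are neither
terminating nor right-linear, basic narrowing can fail even when a normalizable
solution exists~\cite{MH}.
\end{remark}

Table~\ref{tab:summary} collects the positive results of this section.

\begin{table}[ht]
\centering
\caption{Completeness of \BQ\ for confluent TRSs over totally ordered quantales.}
\label{tab:summary}
\begin{tabular}{l@{\quad}l@{\quad}p{3.3cm}@{\quad}l}
\toprule
TRS & Problem & Solution & Reference\\
\midrule
right-ground & linear & arbitrary & \cite{ALEK}\\
right-linear, tame & linear & arbitrary & Corollary~\ref{cor:linear}\\
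right-linear, tame & tame & terminating on repeated variables & Theorem~\ref{thm:main}(b)\\
terminating, tame & tame & arbitrary & Theorem~\ref{thm:main}(a)\\
\bottomrule
\end{tabular}
\end{table}

\section{Arbitrary Theories: the \LQ\ Calculus}\label{sec:lazy}

By the preceding results, covering all theories and problems requires a different
calculus. We add grades to the decomposition, imitation, and lazy narrowing rules
familiar from~\cite{GS,MOI}. Equations between two variables are left unsolved, like
the flexible--flexible pairs of Huet~\cite{Huet}. Joins of degrees are handled by
solving several copies of the problem with shared variables.

\subsection{Inference Rules}

Let $E$ be any presentation. Form $E^\circ$ by first adding the reverse of each
triple. Then replace each triple whose left side is a variable $z$ by its instances
under $\{z\mapsto f(z_1,\dots,z_k)\}$, for all $f\in\cF$, with distinct new variables
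$z_j$. Every conversion step at the root of a non-variable term is an instance of a
member of $E^\circ$.

Fix $n\ge1$, and give $\Omega^n$ the componentwise order and tensor. For
$\omega\in\Omega^n$, let $\bigvee\omega$ be the join of its components. Let
$\iota_i\colon\Omega\to\Omega^n$ put its argument in component $i$ and $\kappa$
elsewhere. A \emph{goal} $\psi:u\doteq v$ consists of an unordered pair of terms and a
map $\psi=\iota_i\circ\phi$ with $\phi\in\Phi$. A configuration $P;\sigma;\delta$
consists of a finite multiset of goals, a substitution, and an element of $\Omega^n$.
It is \emph{solved} if both sides of every goal are variables. The initial
configuration for $t=^?s$ is
\[
K_n=\{\iota_1:t\doteq s,\ \dots,\ \iota_n:t\doteq s\};\ \Id;\ (\kappa,\dots,\kappa).
\]

Fix any strategy that selects, in each unsolved configuration, a goal and a
non-variable side of it. Write the configuration as
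\[
\{\psi:f(u_1,\dots,u_k)\doteq v\}\uplus P;\ \sigma;\ \delta,
\]
where $f(u_1,\dots,u_k)$ is the selected side and $f:(\phi_1,\dots,\phi_k)$. For terms
$\vec w=w_1,\dots,w_k$, put
$D(\vec w)=\{\psi\circ\phi_j:u_j\doteq w_j\mid1\le j\le k\}$. The calculus \LQ\ allows
the following successors.
\begin{description}
\item[\textsf{Dec} (Decomposition).] If $v=f(\vec v)$, move to
$D(\vec v)\uplus P;\ \sigma;\ \delta$.
\item[\textsf{Imi} (Imitation).] If $v$ is a variable, move to
$(D(\vec y)\uplus P)\mu;\ \sigma\mu;\ \delta$, where $\mu=\{v\mapsto f(\vec y)\}$ and
the $y_j$ are distinct fresh variables.
\item[\textsf{LN} (Lazy Narrowing).] For a fresh variant
$\zeta\Vdash f(\vec l)\approx r$ of a member of $E^\circ$, move to
$D(\vec l)\uplus\{\psi:r\doteq v\}\uplus P;\ \sigma;\ \delta\otimes\psi(\zeta)$.
\end{description}
Fresh variables occur neither in the configuration nor in $t,s$. If $E$ is finite,
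each configuration has finitely many successors up to renaming.

\subsection{Soundness and Completeness of \LQ}

\begin{definition}[Witness]
A \emph{witness} of $P;\sigma;\delta$ is a substitution $\theta$ together with a
conversion $u_g\theta\leftrightarrow^*_{\gamma_g}v_g\theta$ for every goal
$g=(\psi_g:u_g\doteq v_g)$ of $P$. Its \emph{value} is
$\delta\otimes\bigotimes_g\psi_g(\gamma_g)$. It \emph{represents} $\tau$ if
$\sigma\theta$ and $\tau$ agree on the variables of $t$ and $s$.
\end{definition}

\begin{lemma}\label{lem:witness}
Let $K$ be an unsolved configuration. Then $K$ has a witness of value $\omega$
representing $\tau$ if and only if some successor of $K$ has one. Given such a
witness of $K$, that of the successor can be chosen with a lexicographically smaller
pair
\[
\Bigl(\text{total number of conversion steps},\ \
\sum_g\bigl(|u_g\theta|+|v_g\theta|\bigr)\Bigr).
\]
\end{lemma}
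\begin{proof}
Let $\theta$ belong to a witness of a successor. For \textsf{Dec}, perform the
conversions for $D(\vec v)$ in the arguments of $f$. For \textsf{LN}, form the
conversion
\[
f(\vec u)\theta\leftrightarrow^*f(\vec l)\theta\leftrightarrow_\zeta r\theta
\leftrightarrow^*v\theta.
\]
For \textsf{Imi}, use the substitution $\mu\theta$. The conversions for
$D(\vec y)\mu$ connect $f(\vec u)\mu\theta$ to $f(\vec y)\theta=v\mu\theta$. In each
case we obtain a witness of $K$ representing the same substitution. Its value is the
same because $\psi$ preserves $\kappa$ and $\otimes$.

Conversely, take a witness of $K$, and consider its conversion from $f(\vec u)\theta$
to $v\theta$. Any part of it without root steps splits into conversions of the
arguments. If its root symbol is $f$ and these conversions have degrees $\gamma_j$,
its degree is $\bigotimes_j\phi_j(\gamma_j)$.

Suppose that there is a root step. The first one starts from a term with root $f$, so
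it is an instance of a fresh variant $\zeta\Vdash f(\vec l)\approx r$ from $E^\circ$.
Redefine $\theta$ on the variables of this variant so that the step is
$f(\vec l)\theta\leftrightarrow_\zeta r\theta$, and apply \textsf{LN}. The earlier
steps give conversions for $D(\vec l)$, and the later steps give one for
$r\doteq v$. The total number of steps drops by one.

If there is no root step, then $v\theta=f(\vec w)$ for some $\vec w$, and we have
conversions from $u_j\theta$ to $w_j$. If $v$ is not a variable, apply \textsf{Dec}.
Otherwise apply \textsf{Imi} and set $y_j\theta=w_j$. Then $\mu\theta$ agrees with the
old $\theta$ on all old variables. In both cases the number of steps is unchanged,
and the sum of sizes drops by two. All three constructions preserve the value and the
represented substitution. \qed
\end{proof}

\begin{theorem}[Soundness and completeness of \LQ]\label{thm:lazy}
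For every Lawverean quantale, presentation $E$, problem $t=^?s$, and selection
strategy, the following hold.
\begin{enumerate}
\item[(i)] We have $\varepsilon\Vdash t\tau=_Es\tau$ if and only if, for some $n$, a
solved configuration reachable from $K_n$ has a witness that represents $\tau$ and
whose value $\omega$ satisfies $\bigvee\omega\succsim\varepsilon$.
\item[(ii)] Let $P;\sigma;\delta$ be solved and reachable from $K_n$, and let $\mu$
identify all variables of $P$. Then $\sigma\mu$ is an $(E,\bigvee\delta)$-unifier of
$t$ and $s$. If an $(E,\varepsilon)$-unifier exists, then some such configuration
satisfies $\bigvee\delta\succsim\varepsilon$.
\end{enumerate}
If $\precsim$ is total, $n=1$ suffices in both parts.
\end{theorem}
\begin{proof}
A witness of $K_n$ representing $\tau$ amounts to $n$ conversions between $t\tau$ and
$s\tau$, and its value lists their degrees. By Lemma~\ref{lem:witness}, $K_n$ has such
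a witness of value $\omega$ exactly if some reachable solved configuration has one.
Here the decreasing pair ensures that a solved configuration is reached.
Lemma~\ref{lem:conv} now gives (i), with $n=1$ for total $\precsim$.

In (ii), the substitution $\mu$ with empty conversions is a witness of value $\delta$
representing $\sigma\mu$. So (i) gives the first assertion. The second also follows
from (i), since the value $\omega$ of any witness satisfies $\omega\precsim\delta$.
\qed
\end{proof}

\begin{example}
Over $\mathbb L$, let
$E=\{1\Vdash a\approx c,\ 1\Vdash b\approx c,\ 1\Vdash c\approx d\}$ and
$f:(\one,\one,\one)$. With these equations oriented from left to right, narrowing
solves $f(x,x,x)=^?f(a,b,d)$ only with degree $4$ \cite[Example~4]{ALEK}. In \LQ, with
$n=1$, rule \textsf{Dec} gives the goals $a\doteq x$, $b\doteq x$, and $d\doteq x$.
One \textsf{LN} step on each turns it into $c\doteq x$. Then \textsf{Imi} and
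\textsf{Dec} give the optimal solution $\{x\mapsto c\}$, of degree $3$.
\end{example}

\section{Conclusion}\label{sec:concl}

For confluent tame systems and tame problems, \BQ\ attains at least the degree of
every conversion under either hypothesis of Theorem~\ref{thm:main}. Over totally
ordered quantales, this settles the conjectured case of linear problems and balanced
right-linear rules, and it gives a description of all unifiers in that case. Tameness
is exact in the senses of Theorems~\ref{thm:necterm} and~\ref{thm:necrule}. These
theorems quantify over rewrite systems, so \BQ\ may still be complete for a particular
system or problem that is not tame.

The calculus \LQ\ needs none of these hypotheses, but it uses equations in both
directions and guesses symbols by imitation. Neither calculus terminates in general.
It remains to find classes of theories for which the lazy search can be made finite
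without losing optimal degrees.

\end{document}
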